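# Linear and Logarithmic Iteration Bounds for the L-Shaped and Multicut Algorithms with Equally Likely Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a two-stage stochastic linear program with $K$ realizations and $m_2$ second-stage rows, the known worst-case iteration bounds are of order $K^{m_2}$ for the L-shaped algorithm and $K$ for the multicut algorithm. This paper lowers them to $O(K)$ and $O(\log K)$ when the constraint matrices and recourse costs are fixed and the right-hand sides are equally likely. The bounds count the iterations that add optimality cuts, up to exact termination, with all cuts kept. Both orders are attained. Explicit bounds are also given for unequal probabilities and random recourse costs.

**Keywords:** stochastic programming, Benders decomposition, worst-case analysis.

## 1. Introduction

The L-shaped method of Van Slyke and Wets [14] approximates the expected recourse function by one new cut per iteration. Birge and Louveaux [2] proposed to approximate each of the $K$ realizations separately. They bounded the number of major iterations by $1+K(\bar b^{\,m_2}-1)$ for this multicut algorithm and by $[1+K(\bar b-1)]^{m_2}$ for the L-shaped algorithm. Here $\bar b$ is the largest number of slopes that one recourse function has along a line parallel to an axis. Biel and Johansson [1] extended these bounds to partly aggregated cuts.

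Both papers count facets. That approach cannot lower the order in $K$, because a sum of $K$ polyhedral functions of $m_2$ variables can have on the order of $K^{m_2}$ facets (see Montúfar, Ren and Zhang [9] for the exact maximum). Lan [6], Birge, Lu and Zhou [3], and Leclère [8] bound the iterations that these or related methods need to reach a given accuracy. We know of no published bound on exact termination of the two algorithms that is uniform in the right-hand sides and of lower order than those of [2].

This paper gives such bounds for the unmodified algorithms. If the matrices and recourse costs are fixed, the realizations are equally likely and cuts are kept, the L-shaped algorithm adds optimality cuts in only $O(K)$ iterations, whatever the fixed value of $m_2$. The multicut algorithm does so in only $O(\log K)$ iterations. The constants do not depend on the right-hand sides, the first-stage costs or the way ties are broken.

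Sections 2 and 3 state the assumptions and the two algorithms. Section 4 proves the bounds, in a form that also allows unequal probabilities and random costs. Section 5 treats simple recourse and Section 6 concludes. The appendices contain the examples showing that the orders cannot be lowered.

## 2. The problem and the L-shaped algorithm

We consider the program

$$\min\ z(x)=cx+\mathcal Q(x)\qquad\text{s.t.}\quad Ax=b,\quad x\ge 0, \tag{1}$$

where $x\in R^{n_1}$,

$$\mathcal Q(x)=\sum_{k=1}^K p_kQ_k(x),\qquad Q_k(x)=\min\{q_ky \mid Wy=h_k-Tx,\ y\ge0\},$$

and $W$ is $m_2\times n_2$. The probabilities $p_k$ are positive, and $p_{\min}$ is the smallest. Transposes are not shown, and $a^+=\max\{a,0\}$.

Let $X$ be the set of $x$ that satisfy the constraints of (1) and make all $K$ second stages feasible. Let $P_k=\{\pi\mid \pi W\le q_k\}$.

**Assumption:** The matrix $T$ is non-stochastic, $W$ has full row rank, and every $P_k$ is nonempty. Program (1) and all master programs below have optimal solutions. Cuts are never deleted.

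Write $z^*$ for the optimal value of (1) and $V_k$ for the vertex set of $P_k$. By duality,

$$Q_k(x)=\max_{\pi\in P_k}\pi(h_k-Tx)=\max_{\pi\in V_k}\pi(h_k-Tx),\qquad x\in X. \tag{2}$$

**L-shaped algorithm**

Step 0. Start with no cuts.

Step 1. Find an optimal solution $(\bar x,\bar\theta)$ of the master program

$$\min\{cx+\theta\mid Ax=b,\ x\ge 0,\ \text{all cuts generated so far}\}. \tag{3}$$

Until there is an optimality cut, omit $\theta$ and put $\bar\theta=-\infty$.

Step 2. If $\bar x\notin X$, add a feasibility cut, valid on $X$ and violated by $\bar x$, and go to Step 1.

Step 3. For each $k$, find a vertex $\pi_k$ attaining (2) at $\bar x$. If $\bar\theta\ge\mathcal Q(\bar x)$, stop. Otherwise add the optimality cut

$$\theta\ge\sum_k p_k\pi_k(h_k-Tx) \tag{4}$$

and go to Step 1.

## 3. The multicut algorithm

The algorithm of [2] keeps Steps 0 and 2 and changes the other two.

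Step 1. Solve (3) with $\theta$ replaced by $\theta_1+\dots+\theta_K$, obtaining $(\bar x,\bar\theta_1,\dots,\bar\theta_K)$. Until there are optimality cuts, put $\bar\theta_k=-\infty$.

Step 3. Find the vertices $\pi_k$ as before. For every $k$ with $\bar\theta_k<p_kQ_k(\bar x)$, add

$$\theta_k\ge p_k\pi_k(h_k-Tx). \tag{5}$$

Stop if there is no such $k$. Otherwise go to Step 1.

As in the proof of the bounds in [2], we count the major iterations that add an optimality cut, and we call these simply *iterations*. They are numbered $t=1,2,\dots$, and $x^t,\theta^t,\pi_k^t$ are the quantities computed in iteration $t$. In particular, $x^t\in X$. Ties in Steps 1 and 3 may be broken arbitrarily.

## 4. Worst-case bounds

Two auxiliary results come first. One bounds the optimality gap from below, realization by realization.

**Proposition 1:** Let $d$ be the rank of $T$. There are a set $K_0$ of at most $d$ realizations and vertices $\sigma_k\in V_k$, $k\notin K_0$, such that

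$$z(x)-z^*\ \ge\sum_{k\notin K_0}p_k\,[\,Q_k(x)-\sigma_k(h_k-Tx)\,]\qquad\text{for all }x\in X. \tag{6}$$

**Proof:** Let $x^*$ be optimal, and let $V_k^*$ be the set of vertices attaining (2) at $x^*$. The optimality conditions give $\sigma_k\in\operatorname{conv}V_k^*$ such that $g=c-\sum_kp_k\sigma_kT$ satisfies $g(x-x^*)\ge0$ on $X$.

The Shapley–Folkman lemma [13] concerns finite sets $Y_k$ in a $d$-dimensional space. It states that each point of $\sum_k\operatorname{conv}Y_k$ is a sum of points $y_k\in\operatorname{conv}Y_k$ with $y_k\in Y_k$ for all but at most $d$ indices. Apply it to $Y_k=p_kV_k^*T$. Without changing $g$, we may then assume that all but at most $d$ of the $\sigma_k$ are vertices. Since $\sigma_k(h_k-Tx^*)=Q_k(x^*)$,

$$z(x)-z^*=g(x-x^*)+\sum_kp_k[\,Q_k(x)-\sigma_k(h_k-Tx)\,].$$

Every term on the right is nonnegative on $X$, which gives (6). ∎

The other result concerns a convex function of one variable. At each height $\eta$, it divides the domain into intervals on which slope times length is $O(\eta)$, and it bounds the number of division points over all heights together. Let $\mathcal D=\{0\}\cup\{2^a\mid a\text{ an integer}\}$.

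**Proposition 2:** Let $\phi(v)=\sum_kw_k(v-\tau_k)^+$ be a nonempty finite sum with $w_k>0$ and $\sum_kw_k\le2^{\Lambda-1}\min_kw_k$. Put $G(v)=\sum_{\tau_k\le v}w_k$ and $\underline\tau=\min_k\tau_k$. For $\eta\in\mathcal D$, let $\bar\tau(\eta)$ be the largest $\tau_k$ with $\phi(\tau_k)\le2\eta$.

Then there are nonnegative integers $n(\eta)$ with $\sum_{\eta\in\mathcal D}n(\eta)^2\le(8\Lambda)^2$ and the following property. For each $\eta$, removing at most $n(\eta)$ points splits $(\underline\tau,\bar\tau(\eta))$ into open intervals $I$ whose lengths satisfy

$$G(v)\,|I|\le6\eta\qquad\text{for all }v\in I. \tag{7}$$

**Proof:** Let $w=\min_kw_k$. For $y=1,2,\dots$, let $u_y$ be the least $v$ with $G(v)\ge2^{y-1}w$, or $+\infty$ if there is none. Then $u_1=\underline\tau$, only indices $y\le\Lambda$ have finite $u_y$, and $2^{y-1}w\le G<2^yw$ on $[u_y,u_{y+1})$.

Let $r(y)$ be the largest power of two dividing $y$. *Select* $y$ for $\eta$ if $u_y$ is finite and

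$$2^{-4r(y)}\eta<\phi(u_y)\le2\eta .$$

Let $n(\eta)$ be the number of selected indices, and remove their points $u_y$. A given $y$ is selected for at most $4r(y)+1\le5r(y)$ values of $\eta$. At most $\Lambda/2^i$ indices $y\le\Lambda$ have $r(y)=2^i$. The triangle inequality therefore gives

$$\Big(\sum_\eta n(\eta)^2\Big)^{1/2}\le\sum_{y\le\Lambda}\sqrt{5r(y)}\le\sqrt5\,\Lambda\sum_{i\ge0}2^{-i/2}<8\Lambda .$$

Let $I=(\alpha,\beta)$ be one of the resulting intervals, and let $v\in I\cap[u_m,u_{m+1})$. Write $l_y$ for the length of $(\alpha,v)\cap[u_y,u_{y+1})$, so that $v-\alpha=\sum_{y\le m}l_y$. Since $\phi$ is the integral of $G$, we have $2^{m-1}wl_m\le\phi(v)\le2\eta$. Hence $G(v)l_m\le4\eta$.

Suppose that $j\ge1$ and $l_{m-j}>0$. Then $u_{m-j+1},\dots,u_m$ lie in $I$, so none of these $j$ consecutive indices is selected. One of them, say $y$, has $r(y)>j/2$. Since $\phi(u_y)\le2\eta$ and $y$ is not selected,

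$$2^{m-j-1}w\,l_{m-j}\le\phi(u_y)\le2^{-2j}\eta .$$

Thus $G(v)l_{m-j}\le2^{1-j}\eta$. Summing gives $G(v)(v-\alpha)\le6\eta$. Let $v$ increase to $\beta$. As $G$ is nondecreasing, (7) follows. ∎

The bounds involve a few parameters of the data. A *circuit* is a unit vector $e\in R^{m_2}$ such that $eW$ has minimal support among the nonzero vectors in the row space of $W$. By Rockafellar's conformal decomposition theorem [12], every $\sigma\in R^{m_2}$ is a combination $\sum_e\alpha_ee$ of circuits, with $\alpha_e\ge0$, in which each component of $\alpha_eeW$ lies between $0$ and the same component of $\sigma W$. It follows that:

(C) If $\pi,\pi'\in P_k$, then $\pi'-\pi=\sum_e\alpha_ee$, where $\alpha_e\ge0$ and both $\pi+\alpha_ee$ and $\pi'-\alpha_ee$ belong to $P_k$.

By Farkas' lemma, $X=\{x\mid Bx\le f\}$ for some $f$, where the rows of $B$ are those of $A$, $-A$ and $-I$, together with the vectors $-\sigma T$ for $\sigma$ in a fixed finite generating set of $\{\sigma\mid\sigma W\le0\}$. The matrix $B$ depends only on $A$, $T$ and $W$.

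**Definition:**

(a) $N$ is the number of points in $V=\bigcup_kV_k$, and $M$ is the number of circuits.

(b) For $\pi\in V_k$, the *step* along a circuit $e$ is $\sup\{\alpha\mid\pi+\alpha e\in P_k\}$. The *spread* $\rho$ is the largest ratio of two positive finite steps along the same circuit, over all realizations and vertices. If there are no such steps, $\rho=1$.

(c) Let $\mathcal V=\{(\pi-\pi')T\mid\pi,\pi'\in V\}$. A number $\kappa\ge1$ is a *condition number* if for every $u\in R^{n_1}$ there is a $\zeta\in R^{n_1}$ such that

- $a\zeta$ and $au$ have the same sign ($-$, $0$ or $+$) whenever $a\in\mathcal V$ or $a$ is a row of $B$;
- $|a\zeta|\in\{0\}\cup[1,\kappa]$ whenever $a\in\mathcal V$.

A condition number always exists: choose one $\zeta$ for each of the finitely many sign patterns, and scale it. Also $2m_2\le M\le2\binom{n_2}{m_2-1}$.

If $q$ is non-stochastic, the $P_k$ coincide. Then $N$, $M$, $\rho$ and $\kappa$ depend only on $A,T,W,q$, and $N$ plays the role that $\bar b^{\,m_2}$ has in [2].

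**Theorem:** Suppose the Assumption of Section 2 holds. Let $d=\operatorname{rank}T\le m_2$, let $\kappa$ be a condition number, and put

$$L=1+\log_2(1/p_{\min}),\qquad\Lambda=L+\log_2\rho .$$

Then the number of iterations of the multicut algorithm is at most

$$4N^2(N+\kappa)\,L, \tag{8}$$

and the number of iterations of the L-shaped algorithm is at most

$$(7M)^{3d}\max\{MK,\ \Lambda^d\}. \tag{9}$$

In particular, for fixed $A,T,W$, fixed non-stochastic $q$, and $p_k=1/K$, these numbers are $O(\log K)$ and $O(K)$, uniformly in $b,c,h_1,\dots,h_K$.

Three ideas in the proof have precedents. Following the order of magnitude of a gap recalls Radzik's analysis of Newton's method [11]. The weights in (14) are sensitivities in the sense of Langberg and Schulman [7]. Inequality (15) is a proximity estimate of the kind proved by Cook, Gerards, Schrijver and Tardos [5].

**Proof of (9):** We sort the iterations by the size of $\varepsilon_t=z(x^t)-z^*$. For each size we construct a small arrangement of hyperplanes in which no face contains two iterates.

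*(i) An earlier cut is inaccurate at every later iterate.* For $s<t$, the error of cut $s$ at $x^t$ is

$$\Delta(s,t)=\sum_kp_k(\pi_k^t-\pi_k^s)(h_k-Tx^t).$$

Since $(x^t,\theta^t)$ satisfies cut $s$, we have $\Delta(s,t)\ge\mathcal Q(x^t)-\theta^t$. The right side is positive because the algorithm does not stop. It is at least $\varepsilon_t$ because the master is a relaxation of (1). Hence

$$\Delta(s,t)>\varepsilon_t/2. \tag{10}$$

*(ii) Reduction to functions of one variable.* For each circuit $e$ put

$$v_e(x)=-eTx,\qquad v_e^t=v_e(x^t),\qquad\tau_{ke}=-eh_k,$$

so that $e(h_k-Tx)=v_e(x)-\tau_{ke}$.

Take $K_0$ and $\sigma_k$ from Proposition 1. If $k\notin K_0$ and the step from $\sigma_k$ along $e$ is finite, let $w_{ke}$ be $p_k$ times that step. Otherwise let $w_{ke}=0$. Define

$$\phi_e(v)=\sum_kw_{ke}(v-\tau_{ke})^+,\qquad G_e(v)=\sum_{k:\ \tau_{ke}\le v}w_{ke}.$$

By (2), the $k$th term in (6) is at least $w_{ke}(v_e(x)-\tau_{ke})^+$. Therefore

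$$\phi_e(v_e^t)\le\varepsilon_t\qquad\text{for all }e\text{ and }t. \tag{11}$$

For fixed $e$, the total weight $\sum_kw_{ke}$ is at most $\rho/p_{\min}=2^{\Lambda-1}$ times any positive $w_{ke}$. So Proposition 2 applies to the terms of positive weight in each nonzero $\phi_e$, and it supplies $\underline\tau_e$, $\bar\tau_e(\eta)$ and $n_e(\eta)$. Put $n_e=0$ if $\phi_e\equiv0$.

For $s<t$, let

$$U=U(s,t)=\{k\mid v_e^s\le\tau_{ke}<v_e^t\text{ for some }e\}.$$

We claim that only realizations in $U$ contribute to $\Delta(s,t)$, and that if $U\cap K_0=\emptyset$, then

$$\Delta(s,t)\le\sum_e\sum_{k\in U}w_{ke}(v_e^t-\tau_{ke})^+\ +\ \sum_e\ \sum_{k:\ v_e^t<\tau_{ke}\le v_e^s}w_{ke}(\tau_{ke}-v_e^t). \tag{12}$$

Let $k\notin U$, and decompose $\pi_k^t-\pi_k^s$ by (C). Since $\pi_k^s$ is optimal at $x^s$, each circuit with $\alpha_e>0$ has $v_e^s\le\tau_{ke}$, and hence $v_e^t\le\tau_{ke}$. The $k$th term of $\Delta(s,t)$ is thus nonpositive. It is also nonnegative, so it is zero.

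Now let $k\in U\setminus K_0$, and decompose $\pi_k^t-\sigma_k$ and $\pi_k^s-\sigma_k$ by (C). A circuit with positive coefficient is not a recession direction of $P_k$. Otherwise the vertex $\pi'=\pi_k^t$ or $\pi'=\pi_k^s$ would be the midpoint of the points $\pi'\pm\alpha_ee$ of $P_k$. Hence $p_k\alpha_e\le w_{ke}$ in both decompositions. The first gives

$$p_k(\pi_k^t-\sigma_k)(h_k-Tx^t)\le\sum_ew_{ke}(v_e^t-\tau_{ke})^+ .$$

In the second, $\pi_k^s-\alpha_ee\in P_k$, so $\alpha_e>0$ implies $\tau_{ke}\le v_e^s$. Thus

$$p_k(\sigma_k-\pi_k^s)(h_k-Tx^t)\le\sum_{e:\ v_e^t<\tau_{ke}\le v_e^s}w_{ke}(\tau_{ke}-v_e^t).$$

Adding these inequalities proves (12).

*(iii) Levels.* Let $\mathcal H\subset\mathcal D$ consist of $0$ and the numbers $2^{\lfloor\log_2\phi_e(\tau_{ke})\rfloor}$ for which $w_{ke}>0$ and $\phi_e(\tau_{ke})>0$. Each circuit contributes at most $K-1$ numbers, so $|\mathcal H|\le MK$. The *level* of iteration $t$ is the largest $\eta\in\mathcal H$ with $\eta\le\varepsilon_t$.

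Fix $\eta\in\mathcal H$, write $\bar\tau_e=\bar\tau_e(\eta)$, and let $t$ have level $\eta$. Then

$$w_{ke}>0\ \text{ and }\ \tau_{ke}\le v_e^t\quad\Longrightarrow\quad\tau_{ke}\le\bar\tau_e . \tag{13}$$

Indeed, (11) gives $\phi_e(\tau_{ke})\le\varepsilon_t$. If this value is positive, rounding it down to a power of two gives an element of $\mathcal H$ that is at most $\varepsilon_t$, and so at most $\eta$. In every case $\phi_e(\tau_{ke})\le2\eta$.

If $w_{ke}>0$ and $\tau_{ke}\le\bar\tau_e$, put

$$\omega_{ke}=\frac{w_{ke}}{G_e(\bar\tau_e)}+\frac{w_{ke}(\bar\tau_e-\tau_{ke})}{\eta}.$$

When $\eta=0$ we have $\tau_{ke}=\bar\tau_e$, and the second term is omitted. For all other pairs put $\omega_{ke}=0$. These numbers depend on $\eta$ but not on $t$. Since $\phi_e(\bar\tau_e)\le2\eta$, we have $\sum_k\omega_{ke}\le3$. Moreover,

$$w_{ke}(v_e^t-\tau_{ke})^+\le\omega_{ke}\,\varepsilon_t . \tag{14}$$

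By (13), this needs checking only when $w_{ke}>0$ and $\tau_{ke}\le\bar\tau_e$. In that case it follows from

$$(v_e^t-\tau_{ke})^+\le(v_e^t-\bar\tau_e)^++(\bar\tau_e-\tau_{ke}),$$

together with $G_e(\bar\tau_e)(v_e^t-\bar\tau_e)^+\le\phi_e(v_e^t)\le\varepsilon_t$ and $\eta\le\varepsilon_t$.

Put $\omega_k=\sum_e\omega_{ke}$, so that $\sum_k\omega_k\le3M$.

*(iv) The arrangement for level $\eta$.* For each circuit $e$, mark three kinds of points on the $v_e$-axis.

1. Mark $\tau_{ke}$ for $k\in K_0$. This takes at most $d$ marks.
2. Place mass $\omega_k$ at $\tau_{ke}$ for every $k$. Sweep from left to right, and mark a point as soon as the mass passed since the previous mark, including the mass at that point, exceeds $1/(4M)$. This takes at most $12M^2$ marks. Every open interval free of marks then has mass at most $1/(4M)$.
3. If $\phi_e\not\equiv0$, mark $\underline\tau_e$ and $\bar\tau_e$. Divide each interval of Proposition 2 into $24M$ equal parts and mark their endpoints. This takes at most $24M(n_e(\eta)+1)+1$ marks.

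Suppose that $s<t$ both have level $\eta$, and that $v_e^s-\gamma$ and $v_e^t-\gamma$ have the same sign for every $e$ and every mark $\gamma$ on its axis. Whenever $v_e^s\ne v_e^t$, these two numbers then lie in a common open interval free of marks.

Marks of the first kind give $U\cap K_0=\emptyset$, so (12) applies. Marks of the second kind give $\sum_{k\in U}\omega_k\le M\cdot1/(4M)=1/4$. By (14), the first double sum in (12) is at most $\varepsilon_t/4$.

Consider a circuit $e$ that contributes to the second double sum. Some $\tau_{ke}$ with $w_{ke}>0$ lies in $(v_e^t,v_e^s]$. By (13) applied to $s$, it also lies in $[\underline\tau_e,\bar\tau_e]$. So $v_e^t$ and $v_e^s$ lie inside one of the equal parts. By (7), the contribution of $e$ is at most

$$G_e(v_e^s)(v_e^s-v_e^t)\le\frac{6\eta}{24M}\le\frac{\varepsilon_t}{4M}.$$

Altogether $\Delta(s,t)\le\varepsilon_t/2$, contradicting (10). Distinct iterations of level $\eta$ therefore have distinct sign vectors.

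*(v) Counting.* Any $H$ affine functions on a $d$-dimensional space have at most $(2H+1)^d$ sign vectors. This follows by induction, since the last function splits at most $(2H-1)^{d-1}$ existing faces into three. Our functions depend only on $Tx$, which ranges over a space of dimension $d$.

By (10) and (ii), $U(s,t)$ is never empty. The $MK$ functions $v_e-\tau_{ke}$ thus distinguish all iterates, and there are at most $(2MK+1)^d$ iterations. This proves (9) for $d\le1$.

Let $d\ge2$, and let $H(\eta)$ be the total number of marks for level $\eta$. Since $M\ge2$ and $M\ge d+1$,

$$2H(\eta)+1\le51M^3+48M\sum_en_e(\eta).$$

The $\ell_d$-norm of each sequence $n_e$ is at most its $\ell_2$-norm, hence at most $8\Lambda$. By Minkowski's inequality, the number $\nu$ of iterations satisfies

$$\nu^{1/d}\le\Big(\sum_{\eta\in\mathcal H}(2H(\eta)+1)^d\Big)^{1/d}\le51M^3(MK)^{1/d}+384M^2\Lambda\le243M^3\max\{(MK)^{1/d},\Lambda\}.$$

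As $243<7^3$, this proves (9). ∎

**Proof of (8):** We show that only boundedly many iterations can send cuts for sets of realizations of about the same probability.

Number the points of $V$ as $\pi_{(1)},\dots,\pi_{(N)}$. If $\pi_{(j)}\in V_k$, call $\ell_{kj}(x)=\pi_{(j)}(h_k-Tx)$ *piece $j$* of $Q_k$. Its gradient $a_j=-\pi_{(j)}T$ does not depend on $k$.

Every realization receives a piece in iteration 1. For $t\ge2$, let $\hat Q_k^t$ be the maximum of the pieces that $k$ received before iteration $t$. Put

$$R_t=\{k\mid\hat Q_k^t(x^t)<Q_k(x^t)\},\qquad\mu_t=\sum_{k\in R_t}p_k .$$

Then $p_{\min}\le\mu_t\le1$. Each $k\in R_t$ receives a new piece, so a given $k$ belongs to at most $N$ of the sets $R_t$.

The point $x^t$ lies in $X$ and minimizes $cx+\sum_kp_k\hat Q_k^t(x)$ over a set containing $X$. Hence there are $\lambda_{kj}^t\ge0$ with $\sum_j\lambda_{kj}^t=1$ such that

$$g^t=c+\sum_{k,j}p_k\lambda_{kj}^ta_j\qquad\text{satisfies}\qquad g^t(x-x^t)\ge0\ \text{ on }X.$$

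Here $\lambda_{kj}^t>0$ only if piece $j$ is present in master $t$ and attains $\hat Q_k^t(x^t)$.

Fix $s\ge2$. Call a pair $(k,i)$ with $\lambda_{ki}^s>0$ an *atom*, of weight $p_k\lambda_{ki}^s$. It is *displaced* at $t>s$ if $\ell_{ki}(x^t)<\hat Q_k^t(x^t)$.

*(i) Little weight is displaced at any one time.* We claim that for every $t>s$,

$$\text{the atoms displaced at }t\text{ have total weight at most }(\kappa+1)\mu_s . \tag{15}$$

Take $\zeta$ from Definition (c) for $u=x^t-x^s$. The signs on the rows of $B$ show that $\zeta$ is a feasible direction of $X$ at $x^s$, and that $-\zeta$ is one at $x^t$. Hence

$$0\ge(g^t-g^s)\zeta=\sum_k\sum_{i,j}p_k\lambda_{ki}^s\lambda_{kj}^t\,(a_j-a_i)\zeta .$$

The terms with $k\in R_s$ add up to at least $-\kappa\mu_s$.

Let $k\notin R_s$ and $\lambda_{ki}^s\lambda_{kj}^t>0$. Then $\ell_{ki}(x^s)=Q_k(x^s)\ge\ell_{kj}(x^s)$, and piece $i$ is still present at $t$. Therefore

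$$(a_j-a_i)(x^t-x^s)\ \ge\ \ell_{kj}(x^t)-\ell_{ki}(x^t)\ =\ \hat Q_k^t(x^t)-\ell_{ki}(x^t)\ \ge\ 0 .$$

So $(a_j-a_i)\zeta\ge0$, and $(a_j-a_i)\zeta\ge1$ if $(k,i)$ is displaced. The displaced atoms with $k\notin R_s$ thus weigh at most $\kappa\mu_s$. All atoms with $k\in R_s$ together weigh $\mu_s$. This proves (15).

*(ii) Most later iterations together involve little probability.* For each ordered pair $i\ne j$, let $\mathcal T_{ij}$ consist of $2N$ iterations $t>s$ with the largest values of $(a_j-a_i)x^t$. If fewer than $2N$ iterations follow $s$, take all of them. Let $\mathcal T$ be the union of these sets. We claim that

$$\sum_{t>s,\ t\notin\mathcal T}\mu_t\le2N(N-1)(\kappa+1)\mu_s . \tag{16}$$

Let $C_{ij}$ be the total weight of the atoms $(k,i)$ for which $k$ receives piece $j$ in some iteration $t>s$ outside $\mathcal T$. A piece is received at most once, and piece $i$ is already present at $s$. So the left side of (16) equals $\sum_{i\ne j}C_{ij}$.

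Take an atom counted in $C_{ij}$, with its iteration $t$. Then $\ell_{kj}(x^t)>\ell_{ki}(x^t)$. Since $t\notin\mathcal T_{ij}$, that set has exactly $2N$ elements, and each $r\in\mathcal T_{ij}$ has $(a_j-a_i)x^r\ge(a_j-a_i)x^t$. Consequently

$$Q_k(x^r)\ge\ell_{kj}(x^r)>\ell_{ki}(x^r)\qquad\text{for all }r\in\mathcal T_{ij}.$$

At least $N$ of these $r$ have $k\notin R_r$. For them $\hat Q_k^r(x^r)=Q_k(x^r)$, so the atom is displaced at $r$. Summing (15) over $\mathcal T_{ij}$ gives $NC_{ij}\le2N(\kappa+1)\mu_s$. This proves (16).

*(iii) Counting.* Each $\mu_t$ lies in one of the intervals $[2^{y-1}p_{\min},2^yp_{\min})$, $y=1,\dots,\lfloor L\rfloor$. Fix an interval that contains some $\mu_t$, and let $s\ge2$ be the first iteration with $\mu_s$ in it. Each later such iteration has $\mu_t>\mu_s/2$. By (16), at most $4N(N-1)(\kappa+1)$ of these lie outside $\mathcal T$. Also $|\mathcal T|\le2N^2(N-1)$. Including iteration 1, the total is at most

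$$1+L\,[\,1+N(N-1)(2N+4\kappa+4)\,]\le4N^2(N+\kappa)L .$$

This proves (8). For the last statement of the theorem, note that $L=1+\log_2K$ and that $\Lambda^d=O(K)$ when $d$ and $\rho$ are fixed. ∎

Appendices A and B show that both orders are attained. Appendix A also shows that the dependence on $\kappa$ in (8) must be linear. Appendix C shows that, under arbitrary tie-breaking, the exponent of $\Lambda$ in (9) cannot be lowered for $d\ge2$.

The linear bound holds well beyond equal probabilities and fixed costs. For fixed $W$ and $T$ it needs only $\Lambda^d=O(K)$. Suppose, for example, that $W$ and the $q_k$ are integral, with cost entries at most $\bar q\ge1$ in absolute value. A positive finite step is a positive reduced cost divided by a component of $eW$. Cramer's rule then gives $\rho=O(\bar q)$, with a constant depending only on $W$. The L-shaped algorithm therefore takes $O(K)$ iterations whenever $\bar q$ and $1/p_{\min}$ are polynomial in $K$.

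The theorem also changes the comparison of master sizes made in [2]. For fixed $A,T,W,q$ and equal probabilities, the L-shaped master contains $O(K)$ optimality cuts. This is the same order as the bound $NK$ for the multicut master.

## 5. Simple recourse

Let $W=[I,-I]$. Suppose the data of row $i$ take $J$ values $(q_{ij}^+,q_{ij}^-,h_{ij})$, with probabilities $p_{ij}$ and with $q_{ij}^++q_{ij}^-\ge0$. For this case, [2] gives the bounds $(J+1)^{m_2}$ for the L-shaped algorithm and $Jm_2+1$ for a specialized multicut algorithm.

Consider first the L-shaped algorithm, computing one multiplier for each pair $(i,j)$. It is the algorithm of Section 2 applied to $m_2J$ realizations. Realization $(i,j)$ has probability $p_{ij}/m_2$, costs $m_2q_{ij}^\pm$ and right-hand side $h_{ij}$ in row $i$, and zeros in the other rows. Here $M=2m_2$, and $\rho=1$ if the original costs are non-stochastic. If also $p_{ij}=1/J$, then (9) gives $O(J)$ iterations for fixed $m_2$.

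For the specialized multicut algorithm, write the objective, up to a constant, as

$$F(x)=\bar cx+\sum_{i,j}p_{ij}(q_{ij}^++q_{ij}^-)(h_{ij}-T_ix)^+,\qquad \bar c=c+\sum_{i,j}p_{ij}q_{ij}^-T_i,$$

where $T_i$ is row $i$ of $T$. Discard terms with zero coefficient. The algorithm of [2] can then be stated as follows.

Step 0. Put $F_1(x)=\bar cx$ and $t=1$.

Step 1. Let $x^t$ minimize $F_t$ subject to $Ax=b$, $x\ge0$.

Step 2. Form $F_{t+1}$ by adding to $F_t$ all missing terms of $F$ that are positive at $x^t$. If there are none, stop. Otherwise increase $t$ and go to Step 1.

Here the dependence on $J$ can be removed altogether. The second part of the proof adapts an argument of Clarkson [4] for linear programs in which all violated constraints are added.

**Proposition 3:** Suppose Step 1 always has a solution. For all $J$, probabilities and costs as above, the algorithm executes Step 1 at most $2^{m_2}$ times. If $x^t$ is always the lexicographically least minimizer, it does so at most $m_2+2$ times.

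**Proof:** Let $I_t$ be the set of rows that receive a term at $x^t$. Suppose that $I_s=I_t\ne\emptyset$ with $s<t$, and put $E=F_t-F_s$. The optimality of $x^s$ and $x^t$ gives $E(x^t)\le E(x^s)$.

A term of $E$ in a row outside $I_s$ vanishes at $x^s$. In a row $i\in I_t$, some term vanishes at $x^s$ and is positive at $x^t$, so $T_ix^t<T_ix^s$. Every term of $E$ is therefore at least as large at $x^t$ as at $x^s$, and those added at $x^s$ are strictly larger. This contradiction shows that the nonempty sets $I_t$ are distinct. Only the last $I_t$ is empty, which proves the first bound.

Under the lexicographic rule, let $x^*$ be the last iterate. The last master objective is at most $F$ and agrees with it at $x^*$. Hence $x^*$ lexicographically minimizes $(F(x),x)$.

Let $x^t\ne x^*$, and put $y=x^*+\delta(x^t-x^*)$ with $0<\delta\le1$. By convexity, $(F_t(y),y)$ lexicographically precedes $(F_t(x^*),x^*)$. On the other hand, $(F(y),y)$ follows $(F(x^*),x^*)$. Hence $(F-F_t)(y)>(F-F_t)(x^*)$. Since $\delta$ can be arbitrarily small, some missing term $(i,j)$ has

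$$T_ix^t<T_ix^*\le h_{ij}.$$

Step 2 now adds every missing term of row $i$ whose right-hand side is at least $T_ix^*$. So row $i$ cannot play this part again, and at most $m_2$ iterates differ from $x^*$. At most two equal $x^*$, because the algorithm stops when an iterate is repeated. ∎

## 6. Conclusions

With fixed matrices and recourse costs and $K$ equally likely right-hand sides, the worst-case orders are $K$ for the L-shaped algorithm and $\log K$ for the multicut algorithm. For $m_2\ge2$, the L-shaped algorithm thus generates a vanishing fraction of the order $K^{m_2}$ facets that $\mathcal Q$ can have.

The constants in (8) and (9) can be large, so the gain over [2] is for large $K$. The best dependence on $N$ and $M$ is not determined here. Nor is the sharp order for the partly aggregated methods of [1] when the groups grow with $K$.

## Appendix A

In the examples, bounds on $x$ can be put in the form (1) by a shift and slack variables.

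Let $\kappa\ge2$ be an integer. Take $c=-1$, $-1\le x\le1$, $p_k=1/K$ and

$$Q_k(x)=(x-\tau_k)^++(\kappa-1)x^+ .$$

This is a simple recourse problem with $m_2=2$ and only $h$ random. Its $N=4$ vertices give the slopes $0,1,\kappa-1,\kappa$, so $\kappa$ is a condition number.

Divide the realizations into groups $S_1,\dots,S_n$. If $K_r$ realizations remain after $r-1$ groups are formed, put $\lfloor K_r/\kappa\rfloor+1$ of them in $S_r$. Then $K_{r+1}+\kappa\ge(1-1/\kappa)(K_r+\kappa)$. Since $K_1=K$ and $K_{n+1}=0$,

$$n\ge(\kappa-1)\ln(1+K/\kappa).$$

Put $\alpha_r=(2\kappa)^{-r}$, and choose distinct $\tau_k\in(-2\alpha_r,-\alpha_r)$ for $k\in S_r$.

The multicut algorithm starts with $x^1=1$ and $x^2=-1$. It then approximates each $Q_k$ by $\max\{0,\kappa x-\tau_k\}$, which has its kink at $\tau_k/\kappa$.

Suppose the groups before $S_r$ are represented exactly and the others still have this approximation. The interval $I_r=(-\alpha_r,-2\alpha_{r+1})$ contains the kinks of $S_r$. It lies to the right of the $\tau_k$ in $S_1,\dots,S_r$ and to the left of all other $\tau_k$. Across $I_r$, the slope of the master objective rises from $-K_r/K<0$ to $(\kappa|S_r|-K_r)/K>0$.

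The next iterate therefore lies in $I_r$. Exactly the members of $S_r$ receive a cut there, namely the piece $x-\tau_k$, and this makes them exact. By induction, every run has at least $2+(\kappa-1)\ln(1+K/\kappa)$ iterations.

## Appendix B

This example uses the familiar slow behavior of Newton's method on rapidly growing breakpoints. Take $Q_k(x)=(x-k!)^+$, $p_k=1/K$, $c=-1/(2K)$ and $0\le x\le2\cdot K!$. The pieces of $\mathcal Q$ are

$$f_j(x)=\frac1K\sum_{k\le j}(x-k!),\qquad j=0,\dots,K .$$

For $j\ge2$, the zero $r_j=(1!+\dots+j!)/j$ of $f_j$ lies strictly between $(j-1)!$ and $j!$.

The L-shaped algorithm first visits the right endpoint and generates $f_K$. It then visits $0$ and generates $f_0=0$. With the cuts $f_0,f_j,\dots,f_K$ present and $j\ge2$, the unique master solution is $x=r_j$, $\theta=0$. There $\mathcal Q=f_{j-1}>0$, so $f_{j-1}$ is generated. The run has $K+1$ iterations.

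## Appendix C

Like the standard bad example for Kelley's method (see Nesterov [10]), this example uses ties in the master. Let $m\ge2$ and $R=2mK$. Take $c=0$, $x\in[-1,0]^m$ and

$$Q_k(x)=\sum_{i=1}^m(x_i+R^{-k})^+,\qquad p_k=R^k/S,\qquad S=\sum_{k=1}^KR^k .$$

Here $d=m_2=m$, $M=2m$, $\rho=1$ and $\Lambda\le1+K\log_2R$.

For $j\in\{0,\dots,K\}^m$, let $x(j)$ have coordinates $-R^{-j_i}/2$. The L-shaped cut at $x(j)$ is

$$S\theta\ge\sum_{i=1}^m\Big(j_i+x_i\sum_{k=1}^{j_i}R^k\Big).$$

If $j_i'<j_i$ for some $i$, its right side at $x(j')$ is at most $mK-R/2=0$.

Start at $x(0)$, which gives the cut $\theta\ge0$. Then take the other $j$ in decreasing lexicographic order. Each $(x(j),0)$ is optimal for the current master, and $\mathcal Q(x(j))>0$. This run has $(K+1)^m$ iterations. Since $\Lambda=O(K\log K)$ for fixed $m$, no smaller exponent of $\Lambda$ is possible in (9).

The same function $\mathcal Q$, up to a positive factor, arises from the $mK$ equally likely recourse functions $(R^kx_i+1)^+$. These have $m_2=1$, fixed $q$, slope number $2$ and random $T$. So the linear bound can fail when $T$ is random. The L-shaped bound of [2], which would be $1+mK$ here, needs the same restriction.
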